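# Combining feasibility with descent can beat the canonical rate of gradient projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu's feasible directions method tilts a projected gradient inwards until only a fraction θ of its descent is left, and then finds a step by halving. We ask how much speed this loses against gradient projection with exact line search. The worst-case rate of the latter is the canonical rate $((L-\mu)/(L+\mu))^2$, where μ and L are the extreme eigenvalues of the reduced Hessian. We consider a nondegenerate minimizer with $L\ge2$ and μ small, a small active set tolerance, and an explicit curvature condition. The asymptotic rate is then at most an explicit number $R(\mu,L)$, independent of θ. This number never exceeds the canonical rate, and it is strictly smaller unless a power of two lies within μ of L. For $C^3$ data and $2+\mu<L<3$, and on examples with arbitrarily large L, it is the exact rate from an open set of starting points. The same bound holds for steepest descent with Armijo's halving rule if the Armijo constant is at most 1/4, $L\ge2$, and $L/\mu$ is large enough.

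**Key words.** Feasible directions method, Gradient projection method, Armijo rule, Canonical rate, Rate of convergence

## 1. Introduction

The speed of Rosen's gradient projection method [2] is usually measured by the *canonical rate*

$$\rho_c=\Big(\frac{L-\mu}{L+\mu}\Big)^2,\tag{1}$$

where μ and L are the extreme eigenvalues of the Hessian of the Lagrangian on the tangent space. Luenberger [3] proved this bound on the objective values for exact line searches along geodesics. It is attained on quadratic problems, and no constant step has a better worst case. Linear rates for methods of feasible directions go back to Pironneau and Polak [4]. For steepest descent with Armijo's halving rule [5], constant α and $L\ge2$, the standard asymptotic bound is $1-2\alpha(1-\alpha)\mu/L$ [6, Theorem 4.5.6]. This is far weaker than $\rho_c\approx1-4\mu/L$.

Hu [1] keeps the iterates feasible by mixing a projected gradient with an inward direction, an idea also found in [7,8]. Near a nondegenerate boundary solution, Hu's rule gives up the same fraction $1-\theta$ of the predicted descent at every iteration. No rate is given in [1], and one would expect the method to be much slower than (1).

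In this paper we show that Hu's method, unchanged, can have a better worst-case rate than (1). We work at a nondegenerate minimizer with $L\ge2$ and $\mu\le\alpha\theta/11$, and with a tolerance that excludes inactive constraints. Under the curvature condition (7) with $c=3/4$, the rate is at most the number $R(\mu,L)\le\rho_c$ defined in Section 2 (Theorem 1). That condition covers a linear objective with one active constraint when $\theta\le1/4$, and linear constraints when $(1-\alpha)\theta\ge3/4$. It cannot simply be dropped. Theorem 2 gives two classes of problems on which the bound is exact. Theorem 3 proves the bound for Armijo's method when $\alpha\le1/4$, $L\ge2$ and $L/\mu$ is large, improving the exponent in [6] more than tenfold. We know of no earlier proof that either method even matches (1).

The gain over (1) is a constant factor in the exponent. Step schedules designed from knowledge of the spectrum gain much more [9,10], whereas here the steps come from plain backtracking. Our tools have precedents. Normalized gradient iterations were studied as dynamical systems in [11,12], and rates are expressed through the distribution of the steps in [13]. The passage from invariant measures to uniform bounds is standard [14].

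## 2. Description of Algorithm

Consider the problem

$$\min f_0(x)\quad\text{s.t.}\quad f_j(x)\le0,\ j=1,\dots,m,\tag{2}$$

with $f_j\in C^1(\mathbb R^n)$. Write $g_j=\nabla f_j(x)$ and $e=(1,\dots,1)^T$.

**Algorithm A** (Hu [1])

**Step 0:** Choose a feasible $x^0$ and $\varepsilon_0,\alpha,\theta\in(0,1)$. Set $k=0$.

**Step 1:** At $x=x^k$, take the first ε among $\varepsilon_0,\varepsilon_0/2,\dots$ for which $J_k=\{j\ge1:f_j(x)\ge-\varepsilon\}$ and $A=(g_j,\ j\in J_k)$ satisfy $\det(A^TA)\ge\varepsilon$.

**Step 2:** Put $Q=(A^TA)^{-1}A^T$, $P=I-AQ$ and $u=-Qg_0$. Let $v_j=-f_j(x)$ if $u_j>0$, and $v_j=u_j$ otherwise. Put

$$d_0=-Pg_0+Q^Tv,\qquad d_1=-\|d_0\|Q^Te.\tag{3}$$

Stop if $d_0=0$.

**Step 3:** Put $q=(1-\tau)d_0+\tau d_1$. Here $\tau=1$ if $g_0^Td_1\le\theta g_0^Td_0$, and otherwise

$$\tau=\frac{(1-\theta)g_0^Td_0}{g_0^T(d_0-d_1)}.\tag{4}$$

**Step 4:** Let $\lambda_k$ be the first λ among $1,\frac12,\frac14,\dots$ such that

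$$f_0(x+\lambda q)\le f_0(x)+\alpha\lambda g_0^Tq,\tag{5}$$

$$f_j(x+\lambda q)\le0,\quad j=1,\dots,m.\tag{6}$$

Set $x^{k+1}=x+\lambda_kq$, increase k, and return to Step 1.

Let $x^*$ be a KKT point with active set $J\ne\emptyset$ and multipliers $u_j^*$. Let the columns of Z be an orthonormal basis of $\{d:\nabla f_j(x^*)^Td=0,\ j\in J\}$. We make three assumptions.

**A₁:** The $f_j$ are $C^2$ near $x^*$, the active gradients are linearly independent at $x^*$, and $u_j^*>0$ for $j\in J$.

**A₂:** With $H_j=Z^T\nabla^2f_j(x^*)Z$, the matrix $W=H_0+\sum_{j\in J}u_j^*H_j$ is positive definite.

**A₃:** $\varepsilon_0<-f_j(x^*)$ for every inactive constraint.

We choose Z so that W is diagonal. Its extreme eigenvalues are μ and L, and $\kappa=L/\mu$. With $U=\sum_{j\in J}u_j^*$, the *curvature condition* with constant $c>0$ is

$$cH_0\preceq(1-\alpha)\theta W,\qquad cUH_j\preceq(1-\theta)W\quad(j\in J).\tag{7}$$

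It always holds for some $c>0$. If $f_0$ is linear and $|J|=1$, it holds with $c=1-\theta$. If the active constraints are linear, it holds with $c=(1-\alpha)\theta$.

For $L\ge2$ and $\kappa\ge16$ we define $R=R(\mu,L)$ as follows. If $[L-\mu,L+\mu]$ contains a power of two, we call the pair *resonant* and put $R=\rho_c$. Otherwise there is a unique $a\in\{\frac12,\frac14,\dots\}$ with $1+a\mu<aL<2-a\mu$. Then $t\in(0,1)$ and R are determined by

$$\sqrt R=(1-a\mu)^{1-t}(aL-1)^t=(1-2a\mu)^{1-t}(2aL-1)^t.\tag{8}$$

## 3. Rate of Convergence of Algorithm

Assumptions A₁–A₃ hold throughout this section. To a point x we attach the quantities

$$G=f_0(x)-f_0(x^*),\qquad s_j=-f_j(x),\qquad S=\sum_{j\in J}u_j^*s_j,$$

$$z=Z^T(x-x^*),\qquad p=Wz,\qquad \Delta=\|p\|^2+S.$$

We write $G(\lambda)$, $z(\lambda)$, etc. for their values at $x+\lambda q$, and $G_k$ for G at $x^k$. The sign ≍ means that the ratio of the two sides lies between two positive constants.

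**Lemma 1** Let $x\ne x^*$ be feasible and tend to $x^*$. Eventually Step 1 selects J. Moreover $G\asymp S+\|z\|^2\asymp\Delta$, both $x-x^*$ and q are $O(\sqrt G)$, and $g_0^Tq=-\theta\Delta+o(G)$. Uniformly for $\lambda\in[0,1]$,

$$z(\lambda)=z-\lambda p+o(\sqrt G),\tag{9}$$

$$G(\lambda)=S(\lambda)+\tfrac12(z-\lambda p)^TW(z-\lambda p)+o(G),\tag{10}$$

$$G(\lambda)=G+\lambda g_0^Tq+\tfrac12\lambda^2\big(p^TH_0p+o(G)\big),\tag{11}$$

$$s_j(\lambda)\ge\lambda b-\tfrac12\lambda^2\big(p^TH_jp+o(G)\big),\quad j\in J,\tag{12}$$

where $b=\tau\|d_0\|\asymp G$. If $\|z\|/\sqrt G$ stays away from zero, then $b=(1-\theta)\Delta/U+o(G)$. For $C^3$ data, the error in (9) is $O(G)$, and those in $g_0^Tq$ and (10)–(12) are $O(G^{3/2})$.

**Proof** Fix i such that $2^{-i}\varepsilon_0$ is less than the Gram determinant of the active gradients at $x^*$. By A₃, near $x^*$ all the tolerances $\varepsilon_0,\dots,2^{-i}\varepsilon_0$ give the set J, and the last of them passes the test. So Step 1 selects J.

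The map $x\mapsto(z,(s_j)_{j\in J})$ is a local $C^2$ diffeomorphism, and $0\le s_j\le S/u_j^*$. Hence $x-x^*=Zz+O(S+\|z\|^2)$. The Lagrangian $\ell=f_0+\sum_Ju_j^*f_j$ satisfies $\nabla\ell(x^*)=0$, and

$$G=S+\ell(x)-\ell(x^*).\tag{13}$$

Thus $G=S+\frac12z^TWz+o(S+\|z\|^2)$, which gives the stated orders of G and $x-x^*$.

Next, $Pg_0=P\nabla\ell(x)=Zp+o(\sqrt G)$ and $u=u^*+O(\sqrt G)$. Therefore $v=s$ and

$$\delta:=-g_0^Td_0=\|Pg_0\|^2+u^Ts=\Delta+o(G).$$

Since $g_0^Td_1=\|d_0\|e^Tu>0$, formula (4) applies. It gives

$$g_0^Tq=-\theta\delta,\qquad b=\frac{(1-\theta)\delta}{\delta/\|d_0\|+e^Tu}.$$

As $0<\delta/\|d_0\|\le\|g_0\|$, we have $b\asymp G$. If $\|z\|/\sqrt G$ stays away from zero, so does $\|d_0\|/\sqrt G$. Then $\delta/\|d_0\|\to0$, which gives the formula for b.

Finally, $q=d_0+O(b)=-Zp+o(\sqrt G)$, and $g_j^Tq=(1-\tau)s_j-b$ for $j\in J$. Taylor's formula and (13), applied at $x+\lambda q$, give (9)–(12). For $C^3$ data each remainder used has the stated higher order. ∎

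Formula (13) shows that descent in $f_0$ allows the Lagrangian to increase, with the slack S as the allowance. The line search thus resembles the nonmonotone search of [15]. We shall study it through long averages.

Let $x^+$ be the successor of x, and λ the step taken. Put $\zeta=z/\sqrt G$, with $\zeta=0$ at $x^*$, and $r=\sqrt{G(x^+)/G(x)}$. Let $N_\sigma$ be the set of feasible points with $G<\sigma$ in a fixed small open ball about $x^*$. By Lemma 1 these sets shrink to $x^*$ as $\sigma\to0$, and ζ is bounded on them. If a run stops at $x^*$, we put $G_k=0$ from then on.

**Lemma 2** For small σ, runs starting in $N_\sigma$ stay there and converge to $x^*$, and their steps have a common positive lower bound. Suppose that (7) holds and that $(\zeta,r,\lambda,\zeta^+)$ is a limit of $(\zeta(x),r(x),\lambda(x),\zeta(x^+))$ along a sequence $x\to x^*$. Put $\pi=W\zeta$. Then

$$r\zeta^+=(I-\lambda W)\zeta,\tag{14}$$

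$$r^2\le1-\alpha\theta\lambda\big(1-\tfrac12\zeta^TW\zeta+\|\pi\|^2\big),\tag{15}$$

$$\lambda=1,\quad\text{or else}\quad\pi\ne0\ \text{ and }\ \lambda\,\pi^TW\pi\ge c\|\pi\|^2.\tag{16}$$

**Proof** Both $-g_0^Tq$ and b are of order G, and $\|p\|^2=O(G)$. By (11) and (12), all steps below a fixed constant pass (5) and (6). So G decreases by a fixed factor. As $x^+-x^*=O(\sqrt G)$, the first assertion follows.

By (10) with $\lambda=0$, the ratio $\Delta/G$ tends to $D=1-\frac12\zeta^TW\zeta+\|\pi\|^2$. Here $D>0$, and $D\ge\|\pi\|^2$ because $S\ge0$. Now (14) follows from (9), and (15) follows from (5).

If $\lambda<1$, then along a subsequence the step $2\lambda$ is rejected by one fixed test. If that test is (5), then (11) gives

$$\lambda\,\pi^TH_0\pi\ge(1-\alpha)\theta D>0.$$

If it is (6), the violated constraint j belongs to J. Then (12) and $b\asymp G$ show that $\pi\ne0$. Hence $b/G\to(1-\theta)D/U$, and

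$$\lambda U\,\pi^TH_j\pi\ge(1-\theta)D.$$

In both cases (7) gives (16). ∎

The next lemma is where the halving of steps is used.

**Lemma 3** Let $L\ge2$ and $\kappa\ge16$.

(1) We have $(1-4/\kappa)^2\le R\le\rho_c$, and $R<\rho_c$ for nonresonant pairs.

(2) For every $w\in[\mu,L]$ there is $t_w\in[0,8/\kappa]$ such that

$$(1-\lambda\mu)^{1-t_w}\,|1-\lambda w|^{t_w}\le\sqrt R\tag{17}$$

for all $\lambda\in\{1,\frac12,\dots\}$ with $\min\{1,\frac3{4w}\}\le\lambda<1/\mu$. Here $0^0=1$.

**Proof** First let the pair be nonresonant. The function

$$\psi(\lambda)=(1-t)\log(1-\lambda\mu)+t\log(\lambda L-1)$$

is strictly concave on $(1/L,1/\mu)$, and $\psi(a)=\psi(2a)=\log\sqrt R$. At the point $2/(L+\mu)\in(a,2a)$ its value is $\log\sqrt{\rho_c}$. Hence $R<\rho_c$. Also $\sqrt R\ge1-2a\mu\ge1-4/\kappa$ by (8). Since $(2aL-1)/(aL-1)\ge3$, (8) also gives $t\le a\mu/(1-2a\mu)$.

*Case 1: $a(w+\mu)\ge1$.* Take $t_w=t$. We prove (17) for every power of two with $\frac3{4w}\le\lambda<1/\mu$, using only $1+a\mu\le aL\le2-a\mu$ and $2a\mu<1$. This suffices, because $w>3/4$ here.

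If $\lambda\ge2a$, then $|1-\lambda w|\le\lambda L-1$, and $\psi(\lambda)\le\psi(2a)$ by concavity. If $\lambda=a$, then $-a\mu\le aw-1\le aL-1$, so $|1-aw|\le aL-1$.

The only other possibility is $\lambda=a/2$, with $\frac34\le\lambda w<1$ and hence $aL\ge\frac32$. By concavity of the logarithm and (8),

$$(1-t)\log\frac{1-a\mu/2}{1-a\mu}\le\frac{1-t}2\log\frac{1-a\mu}{1-2a\mu}=\frac t2\log\frac{2aL-1}{aL-1}\le t\log2.$$

Together with $|1-\lambda w|\le\frac14\le\frac12(aL-1)$, this gives (17).

*Case 2: $a(w+\mu)<1$ and $aw\ge\frac34$.* Apply Case 1 with $(a,L)$ replaced by $(2a,\,1/a-\mu)$. For these values the right side of (8) equals $1-2a\mu$, which is at most $\sqrt R$. The exponent is at most $2a\mu/(1-4a\mu)\le8/\kappa$.

*Case 3: $aw<\frac34$.* Every allowed λ is at least $2a$, so $t_w=0$ works.

Now let the pair be resonant, so that (1) is clear. If $w<\frac34$, then $\lambda=1\ge2/(L+\mu)$, and $t_w=0$ works. Otherwise take $t_w=1/(\kappa+1)$. For $\lambda w\ge1$, the weighted arithmetic–geometric mean inequality bounds the left side of (17) by

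$$\frac{L(1-\lambda\mu)+\mu(\lambda L-1)}{L+\mu}=\sqrt{\rho_c}.$$

For $\frac34\le\lambda w<1$, its logarithm is at most $-(\frac34+\log4)/(\kappa+1)$. This is enough, because for $\kappa\ge16$

$$(\kappa+1)\log\frac{\kappa+1}{\kappa-1}\le17\log\frac{17}{15}<2.13<\frac34+\log4.\qquad∎$$

**Theorem 1** Assume A₁–A₃, (7) and $\mu\le\alpha\theta/11$. Choose $\rho_*$ in either of the following ways:

(1) $\rho_*=(1-\mu\min\{1,c/L\})^2$;

(2) $\rho_*=R(\mu,L)$, provided that $c\ge3/4$ and $L\ge2$.

Then for every $\rho>\rho_*$ there are $C,\sigma>0$ such that

$$G_k\le C\rho^kG_0\qquad\text{for all }k\text{ and all }x^0\in N_\sigma.\tag{18}$$

In particular, every run of Algorithm A that converges to $x^*$ has $\limsup G_k^{1/k}\le\rho_*$.

**Proof** In (2) we may take $c=3/4$, and $\kappa>16$ holds automatically. Since G decreases and $N_\sigma$ is invariant, it suffices to find one N and one σ with $G_N\le\rho^NG_0$ on $N_\sigma$. Suppose there are none. Then for every large N some run starts in $N_{1/N}$ and has $G_N>\rho^NG_0$.

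*A stationary limit.* The triples $(\zeta_k,r_k,\lambda_k)$, $k<N$, of this run lie in a fixed compact set K, in which λ takes finitely many values. Extend them arbitrarily to a point of $K^{\mathbb N}$. Let $\mathbb P_N$ be the average of the point masses at its first N shifts.

Any weak limit of the $\mathbb P_N$ is shift invariant. The limits described in Lemma 2 form a closed set, so under the limit measure consecutive terms satisfy (14)–(16) almost surely. The function $\log r_0$ is upper semicontinuous and nonpositive, and

$$\int\log r_0\,d\mathbb P_N=\frac1{2N}\log\frac{G_N}{G_0}>\log\sqrt\rho.$$

Its integral under the limit measure is therefore at least $\log\sqrt\rho$. By ergodic decomposition [16], there is a stationary ergodic sequence satisfying (14)–(16) with

$$\chi:=\mathbb E\log r_0\ge\log\sqrt\rho.$$

We shall contradict this by showing that $\chi\le\log\sqrt{\rho_*}$.

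*Surviving eigenvalues.* Since χ is finite, $r_k>0$ almost surely. By (14), a coordinate of ζ that vanishes once vanishes from then on. By ergodicity, each coordinate is either almost surely always zero or almost surely never zero. In the second case we say that its eigenvalue *survives*.

For such a coordinate i, with eigenvalue w, (14) gives

$$\frac1N\log\Big|\frac{\zeta_{N,i}}{\zeta_{0,i}}\Big|=\frac1N\sum_{k<N}\big(\log|1-\lambda_kw|-\log r_k\big).$$

The left side tends to zero in probability, by stationarity. Birkhoff's ergodic theorem therefore yields

$$\chi=\mathbb E\log|1-\lambda_0w|\qquad\text{for every surviving }w.\tag{19}$$

Let $w_-$ and $w_+$ be the smallest and largest surviving eigenvalues. By (16),

$$\lambda_0\ge\min\{1,c/w_+\}\ge\lambda_*:=\min\{1,c/L\}.$$

If no eigenvalue survives, then $\lambda_0=1$.

*Conclusion.* Suppose that no eigenvalue survives, or that $w_-\ge\frac12$. Then the bracket in (15) is at least 1, so

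$$r_0^2\le1-\alpha\theta\lambda_*\le1-11\mu\lambda_*.$$

This is at most $(1-\mu\lambda_*)^2$. In (2) it is also at most $1-8/\kappa\le R$.

Suppose instead that $w_-<\frac12$. Then $0<1-\lambda_0w_-\le1-\lambda_0\mu$, and (19) gives $\chi\le\log(1-\lambda_*\mu)$. This settles (1). For (2), take $t'=t_{w_+}$ from Lemma 3 and use (19) twice:

$$\chi=\mathbb E\big[(1-t')\log(1-\lambda_0w_-)+t'\log|1-\lambda_0w_+|\big]\le\log\sqrt R.\qquad∎$$

Multiplying $f_0$ by a positive constant changes neither κ nor (7). So the requirements $L\ge2$ and $\mu\le\alpha\theta/11$ can be met by scaling whenever $\kappa\ge22/(\alpha\theta)$.

We next show that R is an exact rate on two classes of problems.

**Theorem 2** Let the hypotheses of Theorem 1(2) hold, let the data be $C^3$ near $x^*$, and let $(\mu,L)$ be nonresonant. Assume one of the following:

(a) $L<3$;

(b) $n=3$, $f_0$ is linear, $|J|=1$, $\theta\le1/200$, and $\frac32\le aL<2(1-\theta)$.

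Then $\lim G_k^{1/k}=R(\mu,L)$ for all $x^0$ in an open set whose closure contains $x^*$.

**Proof** Let $z_1,z_2$ be coordinates belonging to μ and L. With t as in (8), put

$$\Pi=|z_1|^{1-t}|z_2|^t,\qquad\eta=\min\{|z_1|,|z_2|\}/\sqrt G,\qquad\epsilon=\sqrt G/\eta^2.$$

In case (b), also put $V=\frac12Lz_2^2$, $\gamma=\mu^2z_1^2$ and $T=G-\frac12\mu z_1^2$, and consider the inequalities

$$V>T/20,\qquad\gamma<8\theta LT.\tag{20}$$

Take strictly feasible points tending to $x^*$ with $z_1=z_2$, the other coordinates of z zero, and $S=\frac12Lz_2^2$. Along them η has a positive limit $2\eta_*$, and in case (b) they eventually satisfy (20). Our open set consists of the strictly feasible points of $N_\sigma$ with $\eta>\eta_*$ that, in case (b), satisfy (20). The number σ will be small.

We prove by induction on k that

- $\Pi_k\ge\frac12R^{k/2}\Pi_0$;
- $\lambda_j\in\{a,2a\}$ for $j<k$;
- in case (b), (20) holds at $x^k$.

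Since $\Pi^2=O(G)$, the first statement and Theorem 1 prove the theorem.

Choose $\nu>0$ so that $\beta=\sqrt R\exp(\nu+2\nu/t)<1$, and use (18) with $\rho=R\exp(2\nu)$. Assume the statements up to k. For $j\le k$, the ratio $\Pi_j/\sqrt{G_j}$ is at least a constant times $\exp(-\nu j)$. As ζ is bounded and $t\le\frac12$, this ratio is $O(\eta_j^t)$. Hence

$$\epsilon_j\le C'\sqrt\sigma\,\beta^j\qquad(j\le k),\tag{21}$$

with $C'$ independent of k and σ. By (8) and (9), a step $a$ or $2a$ gives

$$\Pi_{j+1}=\sqrt R\,\Pi_j\,(1+O(\epsilon_j)).$$

For small σ, (21) shows that the product of the error factors is at least $\frac12$. It remains to prove that $\lambda_k\in\{a,2a\}$ and that (20) persists.

By (16) and compactness, all steps near $x^*$ are at least $\min\{1,c/L\}$. In case (a) we have $a=\frac12$ and $c/L>\frac14$, so the proof is complete. In case (b) we may take $c=1-\theta$, and so $\lambda_k\ge a$.

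In case (b), test (5) always holds, and (6) means $S(\lambda)\ge0$. Up to errors $O(G^{3/2})$, Lemma 1 gives

$$T=V+S,\qquad S(\lambda)=T(\lambda)-(1-\lambda L)^2V,$$

$$T(\lambda)=T+\lambda\big[(1-\theta-\lambda\mu/2)\gamma-\theta(2LV+S)\big].$$

These errors are $O(\epsilon_k)$ relative to each of V, γ and T. Every conclusion below has a fixed positive margin, which absorbs them by (21). We therefore omit them. From (20),

$$1-\lambda L/100\le T(\lambda)/T\le1+\lambda L/25.$$

If $\lambda\ge4a$, then $\lambda L\ge6$ and

$$S(\lambda)/T\le1+\lambda L/25-(\lambda L-1)^2/20\le-1/100.$$

Such steps are rejected, so $\lambda_k\in\{a,2a\}$.

If $\lambda_k=2a$, then V grows by a factor of at least 4, and T by a factor of at most 1.16. If $\lambda_k=a$, then $2a$ was rejected, so $(2aL-1)^2V\ge0.96\,T$. Since $(aL-1)/(2aL-1)\ge\frac14$, we get $V(a)\ge0.06\,T\ge T(a)/18$. In both cases the first inequality of (20) persists.

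Finally, $\gamma(\lambda_k)\le(1-a\mu)^2\gamma$. If $\gamma\ge4\theta LT$, then $T(\lambda_k)\ge T$. Otherwise $\gamma(\lambda_k)\le4\theta L\,T(\lambda_k)/0.96$. So the second inequality persists too. ∎

Case (b) includes the problems $\min\{y:\frac12(\mu z_1^2+Lz_2^2)\le y\}$ for suitable arbitrarily large L. The following example shows that Theorem 1(2) needs some condition on the separate Hessians.

**Example** Fix $L\ge2$ and $\mu\le\alpha\theta/11$. For large M, let

$$f_0=y+\tfrac12Mz_1^2+\tfrac12Lz_2^2,\qquad f_1=-y+\tfrac12(\mu-M)z_1^2.$$

At the origin A₁–A₃ hold with $W=\mathrm{diag}(\mu,L)$. The plane $z_2=0$ is invariant. Start in it near the origin, with $z_1\ne0$ and $S\le B\|p\|^2$, where $B=2/(\alpha\theta)$. By (5), (9) and (10),

$$S^+\le(1-\alpha\theta\lambda)S+\lambda\|p\|^2+o(G)\le B(1-\alpha\theta\lambda/2)\|p\|^2+o(G),$$

while $\|p^+\|^2\ge(1-2\lambda\mu)\|p\|^2+o(G)$. So $S\le B\|p\|^2$ persists. Then (5) and (11) give $\lambda_k\le6/(\alpha M)$. Hence $\liminf G_k^{1/k}\ge(1-6\mu/(\alpha M))^2$, which tends to 1 as $M\to\infty$ although W is fixed.

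## 4. Unconstrained Problems

Without constraints, Algorithm A has $q=-\theta g_0$. After rescaling the objective, it becomes Armijo's method [5]: $x^{k+1}=x^k-\lambda_k\nabla f(x^k)$, where $\lambda_k$ is the first λ among $1,\frac12,\dots$ such that

$$f(x^k-\lambda\nabla f(x^k))\le f(x^k)-\alpha\lambda\|\nabla f(x^k)\|^2.\tag{22}$$

Here no upper bound on μ is needed.

**Theorem 3** Let f be $C^2$ near a critical point $x^*$ whose Hessian has extreme eigenvalues $0<\mu\le L$. Assume that

$$\alpha\le\tfrac14,\qquad L\ge2,\qquad\alpha\kappa\ge10\log(2\kappa).$$

Then every run of (22) that converges to $x^*$ satisfies

$$\limsup\,(f(x^k)-f(x^*))^{1/k}\le R(\mu,L)\le\rho_c.$$

If f is $C^3$ near $x^*$ and $2+\mu<L<3$, the limit exists and equals $R(\mu,L)$ on a nonempty open set of starting points.

**Proof** The assumptions imply $\kappa\ge16$. Put $z=x-x^*$ and $W=\nabla^2f(x^*)$. Taylor's formula gives (9), the first assertion of Lemma 2, and (14). Every limit now has $\frac12\zeta^TW\zeta=1$. Acceptance of λ gives

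$$\lambda\,\pi^TW\pi\le2(1-\alpha)\|\pi\|^2,\tag{23}$$

and rejection of $2\lambda$ gives (16) with $c=1-\alpha\ge\frac34$.

Construct the ergodic sequence as in Theorem 1. Some eigenvalue survives, because $\zeta_0\ne0$. With $t'=t_{w_+}$, formula (19) expresses χ as the expectation of

$$\Phi=(1-t')\log|1-\lambda_0w_-|+t'\log|1-\lambda_0w_+|.$$

If $\lambda_0w_-<1$, then $\Phi\le\log\sqrt R$ by Lemma 3. Otherwise (23) gives $1\le\lambda_0w_-\le2-2\alpha$. Then $|1-\lambda_0w_-|\le1-2\alpha$ and $|1-\lambda_0w_+|\le2\kappa$. Since $t'\le8/\kappa\le\frac12$,

$$\Phi\le-\alpha+\frac{8\log(2\kappa)}\kappa\le-\frac6\kappa\le\log\Big(1-\frac4\kappa\Big)\le\log\sqrt R.$$

Thus $\chi\le\log\sqrt R$, and (18) holds for every $\rho>R$. The last assertion follows by the proof of Theorem 2(a), with S omitted. ∎

## 5. Numerical illustration

The figures below are evaluated from our formulas; we report no new runs. Let $\kappa\to\infty$ with $h=aL\in(1,2)$ fixed. By (8),

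$$\frac{\log R}{\log\rho_c}\longrightarrow\Gamma(h)=\frac h2\cdot\frac{\log\big((2h-1)/(h-1)^2\big)}{\log\big((2h-1)/(h-1)\big)}.$$

In this limit, under Theorem 1(2) or Theorem 3, the worst case of exact line search needs at least $\Gamma(h)$ times as many iterations per digit as step halving.

| $h$ | 1.1 | 1.25 | 1.5 | 1.75 | 1.9 |
|---|---|---|---|---|---|
| $\Gamma(h)$ | 1.060 | 1.109 | 1.125 | 1.084 | 1.038 |

At the opposite extreme, θ alone determines the speed. If $|J|=n$, Lemma 1 holds with z absent. Then (11) and (12) show that unit steps are eventually accepted and that $G_{k+1}/G_k\to1-\theta$. Problem 3 of [1] is of this kind. With the value $\theta=0.3$ used there, six digits take about 38.7 iterations, and [1] reports 39.

We do not know whether the constant 3/4 in Theorem 1(2) is the best possible. For a linear objective with one active constraint, $\theta=0.3$ gives $c=0.7$, so only part (1) of that theorem applies to this parameter value.
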